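# Estimating DEA slacks from a random sample: How small can the finite epsilon be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-stage solution of a DEA model is normally treated as exact, and the single-stage solution with a finite epsilon as an approximation to it. We compare the two as estimators of the sum of slacks in the true technology. We assume that the observed units are an independent sample from a regular density on a compact convex set (for example, one bounded above and away from zero), and that the evaluated unit lies in the interior of the technology. We prove that the two-stage estimator is inconsistent whenever the second stage is needed, i.e., whenever the first stage does not determine the true sum of slacks. In this case, a sequence of epsilons tending to zero is consistent if and only if the sampling error of the radial score is of smaller order than epsilon. These results hold under variable and, for positive data, constant returns to scale. Under variable returns, a suitable finite epsilon attains the minimax rate over classes of distributions with positive true slack, defined by two local exponents of the frontier. An epsilon selected from the data attains the same rates up to a power of $\log\log n$, where $n$ is the sample size.

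*Keywords:* data envelopment analysis, single-stage optimization, effective bound, mix inefficiency, consistency

## 1. Introduction

The radial models of data envelopment analysis (DEA), with constant (CRS) or variable (VRS) returns to scale (Charnes et al. 1978, Banker et al. 1984), produce two results for a decision making unit (DMU). One is its efficiency score. The other is the sum of slacks remaining after the radial improvement, which measures its mix inefficiency. The standard procedure optimizes the score and then, keeping it fixed, maximizes the sum of slacks (Ali and Seiford 1993a). The single-stage procedure instead adds this sum to the objective with a small coefficient $\epsilon$.

Work on the choice of $\epsilon$ has taken the two-stage result as the answer to be reproduced. Ali and Seiford (1993b) documented the errors caused by a poor choice, and Mehrabian et al. (2000) determined when the optimum is finite. Podinovski and Bouzdine-Chameeva (2017) proved that each DMU has a positive *effective bound* below which the two procedures agree exactly. That bound is computed from the two-stage solution, so it does not tell an analyst which $\epsilon$ to use in advance.

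In many applications the observed DMUs are a sample, and the object of interest is the technology from which they come. Such a technology may well have slacks, for instance because of a capacity limit or fixed input proportions. The consistency, rates and limit distributions of radial scores are well understood (Banker 1993, Kneip et al. 1998, 2008, Park et al. 2010). We know of no corresponding theory for the second stage.

We develop such a theory, and it reverses the usual order of preference. For an interior DMU and a regular density on a compact convex set (Assumptions 1 and 2), we prove the following.

- If the first stage does not determine the true sum of slacks, the two-stage estimator of this sum is inconsistent. A sequence $\epsilon_n\to0$ is then consistent exactly when it dominates the sampling error of the radial score (Theorem 2 for VRS, Theorem 5 for CRS with positive data).
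- Under VRS, suppose that the radial projection lies in the support of the data and has positive slack. Then the two-stage estimate has relative error at most $\gamma$ with probability $O(\gamma)$, however large the sample (Theorem 1). Every consistent choice of $\epsilon$ lies outside the effective interval of the sample with probability tending to one (Corollary 1).
- Under VRS, on the classes defined in Section 4, no estimator has a better rate than the single-stage model with a suitable $\epsilon$ (Theorem 3). A rule that uses only the data nearly attains these rates (Theorem 4).

Several ingredients have precedents. That a secondary objective should be weighted more heavily than the data error is the classical principle of regularization (Tikhonov and Arsenin 1977), and the sufficiency part of Theorem 2 is an instance of it. Exactness of a finite weight for general convex programs is studied by Friedlander and Tseng (2007), and continuity of DEA measures in the data by Scheel and Scholtes (2003). Penalties or bounds are known to repair boundary inconsistency in monotone density estimation (Woodroofe and Sun 1993) and convex regression (Liao et al. 2024). Our use of caps and symmetric subsets follows Bárány and Larman (1988). The new contributions are the necessity of the threshold, the finite-sample bound for the two-stage procedure, the minimax rates and the selection rule.

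## 2. Preliminaries

A DMU with $m$ inputs $X$ and $s$ outputs $Y$ is written as $z=(-X,Y)\in\mathbb R^d$, where $d=m+s\ge2$. Thus larger is better in every component. We write $|\cdot|$ for the Euclidean norm. The observed DMUs $Z_1,\dots,Z_n$ are independent with common distribution $\mu$, and $K_n$ is their convex hull.

**Assumption 1.** The distribution $\mu$ has a density $f$ vanishing outside a compact convex set $K$. There are $c\in(0,1]$ and $\kappa\ge d$ such that
$$f(z'+\theta(z-z'))\ge c\,\theta^{\kappa-d}f(z)\qquad\text{for all } z,z'\in K,\ \theta\in(0,1].$$

This holds with $\kappa=d$ if $f$ lies between two positive constants on $K$. It also holds if $f$ is comparable to a positive power of a nonnegative concave function, such as the distance to the frontier. No smoothness is required.

The true VRS technology is $\mathcal T=K-\mathbb R^d_+$. The evaluated unit DMU$_o$ is a fixed point $z_o=(-X_o,Y_o)$ with positive inputs and outputs.

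**Assumption 2.** The point $z_o$ is interior to $\mathcal T$, i.e., some point of $K$ exceeds it in every component.

Fix a nonzero direction $g\ge\mathbf 0$. The single-stage VRS program is
$$
\begin{aligned}
\Psi_n(\epsilon)=\max\quad&\beta+\epsilon\mathbf 1^\top S\\
\text{subject to}\quad&\textstyle\sum_j\lambda_jZ_j=z_o+\beta g+S,\quad \mathbf 1^\top\lambda=1,\\
&\lambda,S\ge\mathbf 0,\ \beta\text{ sign free}.
\end{aligned}\tag{1}
$$
Output orientation corresponds to $g=(\mathbf 0,Y_o)$, with expansion factor $1+\beta$. Input orientation corresponds to $g=(X_o,\mathbf 0)$, with efficiency $1-\beta$. We call $z_o+\beta g+S$ the *target*. The counterpart of (1) for the true technology is
$$\Psi(\epsilon)=\max\{\beta+\epsilon\mathbf 1^\top S:\ z_o+\beta g+S\in K,\ S\ge\mathbf 0\}.\tag{2}$$
At a target $z$ the objective equals $\beta(1-\epsilon\mathbf 1^\top g)+\epsilon\mathbf 1^\top(z-z_o)$. Hence both maxima are attained, given feasibility, for $0\le\epsilon<\epsilon^*=1/\mathbf 1^\top g$. Only such $\epsilon$ are considered.

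Let $\hat\beta_n^\epsilon$ and $\hat\sigma_n^\epsilon$ be the values of $\beta$ and $\mathbf 1^\top S$ at any measurably selected optimal solution of (1). The two-stage solution is an optimal solution for $\epsilon=0$ with the largest $\mathbf 1^\top S$. Its values are denoted $\hat\beta_n$ and $\hat\sigma_n$. If (1) is infeasible, we set $\Psi_n=-\infty$ and all estimates to zero. The sampling errors are
$$\Delta_n(\epsilon)=\Psi(\epsilon)-\Psi_n(\epsilon)\ge0,\qquad \Delta_n=\Delta_n(0).$$
Thus $\Delta_n$ is the error of the ordinary radial score.

The true score is $\beta^*=\Psi(0)>0$, and the true radial projection is $p=z_o+\beta^*g$. The first-stage targets in (2) form the set $F=\{z\in K:z\ge p\}$. Define
$$\sigma^*=\max_{z\in F}\mathbf 1^\top(z-p),\qquad \sigma_{\min}=\min_{z\in F}\mathbf 1^\top(z-p).$$
The quantity to be estimated is the true sum of slacks $\sigma^*$. An estimator is *consistent* if it converges to $\sigma^*$ in probability.

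**Definition 1.** The second stage is *essential* for DMU$_o$ if $\sigma_{\min}<\sigma^*$.

If $p\in K$, then $\sigma_{\min}=0$, and the second stage is essential exactly when DMU$_o$ has mix inefficiency. This case arises, for example, if $K$ is the intersection of $\mathcal T$ with a box containing $z_o$.

Finally, the effective bound of the true technology is
$$\epsilon_o=\sup\{\epsilon\in[0,\epsilon^*):\Psi(\epsilon)=\beta^*+\epsilon\sigma^*\}.$$
It can be zero if $K$ is not a polytope. The same formula with $\Psi_n,\hat\beta_n,\hat\sigma_n$ defines $\hat\epsilon_o$. In the two radial orientations, $\hat\epsilon_o$ is the bound of Podinovski and Bouzdine-Chameeva (2017).

## 3. Consistency of slacks in the VRS model

Assumptions 1 and 2 are in force throughout Sections 3 and 4. All proofs are collected in Appendix A.

### 3.1. The two-stage solution approach

The second stage can only choose among exact ties in the first. Sampling error breaks these ties, and it does so without regard to slacks. The following result shows that more data do not remove this effect.

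**Theorem 1.** *Let $p\in K$. For all $n\ge1$, $a>0$ and $\gamma>0$,*
$$P\big(|\hat\sigma_n-a|\le\gamma a\big)\le 2\kappa(d+1)c^{-(d+1)}\,\gamma .$$

The bound does not depend on $n$. Therefore, the two-stage estimate cannot converge in probability to any positive number, and in particular not to a positive $\sigma^*$.

### 3.2. The single-stage solution approach

We write $\Delta_n=o_P(\epsilon_n)$ if $P(\Delta_n>\gamma\epsilon_n)\to0$ for every $\gamma>0$. This fails for $\epsilon_n=0$, because $\Delta_n>0$ almost surely. The next theorem therefore covers the two-stage approach as well, without requiring $p\in K$.

**Theorem 2.** *Let $\epsilon_n\ge0$ be a nonrandom sequence tending to zero. Then $\hat\beta_n^{\epsilon_n}\to\beta^*$ in probability, and the following statements hold.*

*(i) If the second stage is not essential, $\hat\sigma_n^{\epsilon_n}$ is consistent.*

*(ii) If the second stage is essential, $\hat\sigma_n^{\epsilon_n}$ is consistent if and only if $\Delta_n=o_P(\epsilon_n)$.*

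*(iii) If $\Delta_n=o_P(\epsilon_n)$ fails, there is a subsequence with the following property. For every $z'\in F$ and $\gamma>0$, the probability that all optimal targets of (1) lie within distance $\gamma$ of $z'$ has a positive lower limit. If $\epsilon_n=0$, this is true of the whole sequence.*

Thus the two-stage estimator is consistent only if its second stage is unnecessary in the true technology. By (iii), it returns a target near *any* given first-stage optimum, including the worst one, with probability bounded away from zero.

**Proposition 1.** *(i) $\Delta_n=O_P(n^{-1/\kappa})$. Hence $\hat\sigma_n^{\epsilon_n}$ is consistent whenever $\epsilon_n\to0$ and $n^{1/\kappa}\epsilon_n\to\infty$. In particular, $\epsilon_n=\epsilon^*/\log n$ is always consistent.*

*(ii) For fixed $\epsilon>0$, the estimator $\hat\sigma^\epsilon_n$ is consistent if $\epsilon<\epsilon_o$ and inconsistent if $\epsilon>\epsilon_o$.*

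The useful range of $\epsilon$ therefore has two ends. Its upper end is governed by the effective bound of the true technology, and its lower end by the sampling error. The effective interval $(0,\hat\epsilon_o)$ of the sample can miss this range altogether.

**Corollary 1.** *Let $p\in K$ and $\sigma^*>0$. If $\tilde\epsilon_n>0$, possibly depending on the data, makes $\hat\sigma_n^{\tilde\epsilon_n}$ consistent, then $P(\tilde\epsilon_n<\hat\epsilon_o)\to0$.*

**Remark 1.** If $z_o$ is interior to $K$, it belongs to $K_n$ with probability tending to one, by Lemma 1. Including DMU$_o$ among the observed DMUs then changes none of these limits.

## 4. Choosing epsilon in the VRS model

### 4.1. Optimal rates

Let $\Phi(\alpha)$ be the largest sum of slacks in (2) when $\beta$ is fixed at $\beta^*-\alpha$. This function is concave on $[0,\infty)$, and $\Phi(0)=\sigma^*$.

**Definition 2.** Fix $z_o$ and $g$. For $\nu\in(0,1]$, $r\in[1,d-1]$ and $L\ge2$, the class $\mathcal P(\nu,r,L)$ consists of the distributions on compact convex sets $K$ that satisfy the following conditions.

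- (C1) We have $1/L\le f\le L$ on $K$, $p\in K$ and $\sigma^*\ge1/L$. The set $K$ lies between the balls of radii $1/L$ and $L$ centred at $z_o$.
- (C2) We have $\Phi(\alpha)\le\sigma^*+L\alpha^\nu$ for $0\le\alpha\le1$.
- (C3) There is $z^*=p+S^*\in F$ with $\mathbf 1^\top S^*=\sigma^*$ and the following property. For every $a\in(0,1/L]$, the set $K$ contains a centrally symmetric compact convex set whose centre is within $La$ of $z^*$, and whose orthogonal projection along $S^*$ has $(d-1)$-dimensional volume at least $a^r/L$.

Condition (C2) limits the slack gained by giving up some radial improvement. Polytopes satisfy it with $\nu=1$ and a suitable $L$.

Condition (C3) describes the room near the true target. After enlarging $L$, it always holds with $r=d-1$: shrink the inner ball of (C1) towards $z^*$. It holds with $r=d/2$ if $z^*$ lies in a ball contained in $K$. Indeed, near $z^*$ that ball contains an ellipsoid with one semi-axis of order $a$ and the others of order $\sqrt a$.

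**Theorem 3.** *Let $t_n=n^{-\nu/(r+\nu)}$ and $\bar\epsilon=\min\{1/(2L),\epsilon^*/4\}$.*

*(i) Take $\epsilon_n=\bar\epsilon\,n^{-(1-\nu)/(r+\nu)}$. For every $\gamma>0$ there is $M$ such that, for all large $n$,*
$$\sup_{\mu\in\mathcal P(\nu,r,L)}P\big(|\hat\sigma_n^{\epsilon_n}-\sigma^*|>Mt_n\big)\le\gamma .$$

*(ii) If $L$ is sufficiently large, there is $M'>0$ such that, for every $n$ and every estimator $\check\sigma_n$,*
$$\sup_{\mu\in\mathcal P(\nu,r,L)}P\big(|\check\sigma_n-\sigma^*|\ge M't_n\big)\ge1/4 .$$

For $\nu=1$, a constant $\epsilon$ is rate-optimal. By Theorem 1, the two-stage estimator is inconsistent at every distribution in every one of these classes.

### 4.2. Selecting epsilon from the data

The exponents $\nu$ and $r$ are not known in practice. The following rule needs neither. It compares an estimate with a bound on its stochastic error, in the spirit of Lepskii (1991).

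Choose integers $k=k_n\le\log n$ with $k_n/\log\log n\to\infty$. Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observed DMUs, using their indices only. Let $\Psi_n^-(\epsilon)$ be the smallest of the $k$ optimal values of (1) computed from the separate blocks. For $\epsilon$ in the grid $\mathcal E_n=\{2^{-j}\epsilon^*:2\le j\le\log_2n\}$, define
$$U_n(\epsilon)=\hat\sigma_n^\epsilon+\frac{2\,[\Psi_n(\epsilon)-\Psi_n^-(\epsilon)]}{\epsilon},\tag{3}$$
with $U_n(\epsilon)=\infty$ if a block is infeasible. Let $\tilde\epsilon_n$ minimize (3) over the grid, and let $U_n$ be the minimum. The approximation error is measured by
$$B(\epsilon)=[\Psi(2\epsilon)-\beta^*-2\epsilon\sigma^*]/\epsilon\ \ge 0 .$$

**Theorem 4.** *With probability tending to one,*
$$|\hat\sigma_n^{\tilde\epsilon_n}-\sigma^*|\le U_n-\sigma^*\le\min_{\epsilon\in\mathcal E_n}\Big\{B(\epsilon)+\frac{2\,[\Psi(\epsilon)-\Psi_n^-(\epsilon)]}{\epsilon}\Big\}.\tag{4}$$
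*Both $\hat\sigma_n^{\tilde\epsilon_n}$ and $U_n$ are consistent. For each class $\mathcal P(\nu,r,L)$ there is $M$ such that, with probability tending to one uniformly over the class, (4) holds and its right-hand side is at most $M(k\log k/n)^{\nu/(r+\nu)}$.*

With $k$ of order $(\log\log n)^2$, the rule is minimax on all the classes at once, up to a power of $\log\log n$. By (4), it also supplies an asymptotic upper confidence bound $U_n$ for the true sum of slacks.

## 5. Consistency of slacks in the CRS models

The CRS programs are obtained by omitting $\mathbf 1^\top\lambda=1$ from (1), and replacing $K$ in (2) by the cone $\{\rho z:\rho\ge0,\ z\in K\}$. The same cone replaces $K$ in Assumption 2 and in the definition of $F$. Assumption 1 is unchanged.

**Theorem 5.** *Let Assumptions 1 and 2 hold in this form, and let all inputs and outputs be positive on $K$. In the input- and output-oriented CRS models, statements (i) and (ii) of Theorem 2 hold for every nonrandom sequence $\epsilon_n\ge0$ tending to zero.*

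## 6. Examples

The proof of Theorem 2 shows that $\Delta_n=o_P(\epsilon_n)$ is equivalent to $nV_0(\epsilon_n)\to\infty$. Here $V_0(a)$ is the infimum of the probabilities of half-spaces containing $p-ag+\mathbb R^d_+$.

**Example 1.** Consider one input $x$ and one output $y$ with a capacity limit. Let the DMUs be uniform on $0\le y\le\min\{x,1\}$, $x\le3$. Evaluate the DMU with $x=2$ and $y=1/2$ in the output orientation. Its radial projection has $x=2$ and $y=1$, and its true input slack is $\sigma^*=1$.

Let $x_n$ be the input of the observed DMU with the largest output. Its distribution converges to the uniform distribution on $[1,3]$. If $x_n<2$, this DMU is the unique first-stage target. If $x_n>2$, every first-stage target has $x=2$. Hence
$$\hat\sigma_n=\max\{2-x_n,0\}.$$
In the limit, the two-stage approach finds no mix inefficiency at all with probability $1/2$. Its expected slack is one quarter of the true value.

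Here $\epsilon_o=\epsilon^*=2$, so every fixed $\epsilon\in(0,2)$ is consistent. Since $V_0(a)$ is of order $a$, a vanishing sequence is consistent if and only if $n\epsilon_n\to\infty$. Theorem 3 applies with $\nu=r=1$ and gives the rate $n^{-1/2}$ for the constant $\bar\epsilon$.

**Example 2.** Let the DMUs be uniform on the set of points within a fixed distance of a segment parallel to the first input axis. Suppose that $z_o$ is interior to this set, and that $p$ lies inside the cylindrical part of its boundary, where all components of the outward normal except the first are positive. This frontier is smooth and has one flat direction.

A cap of depth $a$ along the flat direction has volume of order $a^{d/2}$. So does a subset of $K$ symmetric about $p-ag$. Thus $V_0(a)$ is of order $a^{d/2}$, and a vanishing sequence is consistent if and only if $n^{2/d}\epsilon_n\to\infty$. Conditions (C2) and (C3) hold with $\nu=1/2$ and $r=d/2$. Theorem 3 prescribes an $\epsilon_n$ of order $n^{-1/(d+1)}$, which gives an error of at most the same order.

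## 7. Conclusion

The two-stage procedure is exact for the technology spanned by the observed DMUs. Under our sampling assumptions, this exactness prevents it from recovering the slacks of the true technology whenever the second stage is essential. A finite $\epsilon$ removes the problem, provided that it dominates the sampling error of the radial score and is small enough for the true technology.

This gives a statistical answer to the question of how to choose $\epsilon$ without first solving the two-stage model. The effective bound of the sample need not be computed, and under the conditions of Corollary 1 one should not go below it. For the VRS model, Proposition 1 gives a consistent choice in advance, and Theorem 4 gives one with nearly optimal rates.

We have assumed independent observations without measurement noise and a convex support. Apart from Theorem 1, the results are asymptotic, and we have not tuned rule (3) for small samples. Optimal rates under CRS remain open.

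## Appendix A. Proofs

A *contraction* is a map $h(z)=z'+\theta(z-z')$ with centre $z'\in K$ and ratio $\theta\in(0,1]$. By Assumption 1, for every Borel set $E$,
$$\mu(h(E))\ge c\theta^\kappa\mu(E).\tag{A.1}$$
For a nonempty closed convex set $R\ne\mathbb R^d$, let $V(R)$ be the infimum of $\mu(H)$ over closed half-spaces $H\supseteq R$. If $H\supseteq h(R)$, then $h^{-1}(H)\supseteq R$. Therefore,
$$\mu(H\cap h(K))\ge c\theta^\kappa V(R),\qquad V(h(R))\ge c\theta^\kappa V(R).\tag{A.2}$$

For a single point, $V$ is the Tukey depth, and bounds of the following kind are given by Hayakawa et al. (2023). We use the exchangeability argument of Gärtner and Welzl (2001).

**Lemma 1.** *For any distribution $\mu$, and $V=V(R)$,*
$$(1-V)^n\le P(K_n\cap R=\emptyset)\le2\cdot2^{-nV/(2d+3)} .$$

**Proof of Lemma 1.** If a half-space containing $R$ has no observation in it, then $K_n$ misses $R$. This gives the lower bound.

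Let $D_n$ be the distance between $K_n$ and $R$. If $D_n>0$, let $x\in K_n$ and $y\in R$ be nearest points. The half-space $\{z:(y-x)^\top(z-y)\ge0\}$ contains $R$, and $D_{n+1}<D_n$ whenever it contains $Z_{n+1}$. Hence $P(D_{n+1}<D_n)\ge V\,P(D_n>0)$.

By Carathéodory's theorem, at most $d+1$ of the $n+1$ observations are such that deleting one of them increases the distance. By exchangeability, $P(D_{n+1}<D_n)\le(d+1)/(n+1)$. For $V>0$, a group of $\lceil2(d+1)/V\rceil\le(2d+3)/V$ observations therefore has a hull missing $R$ with probability at most $1/2$. Splitting the sample into such groups gives the upper bound. $\square$

For $a\ge0$, define the polyhedron
$$R_\epsilon(a)=\{z_o+\beta g+S:\ S\ge\mathbf 0,\ \beta+\epsilon\mathbf 1^\top S\ge\Psi(\epsilon)-a\},$$
and let $V_\epsilon(a)=V(R_\epsilon(a))$. This function is nondecreasing in $a$, and $\Delta_n(\epsilon)\le a$ if and only if $K_n$ meets $R_\epsilon(a)$. Let $\mu_0=\mu(z_o+\mathbb R^d_+)$, which is positive by Assumption 2 and (A.1). Let $C_0=2^\kappa/c$.

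**Lemma 2.** *(i) $V_\epsilon(\theta a)\ge c\theta^\kappa V_\epsilon(a)$ for $\theta\in(0,1]$.*

*(ii) $V_\epsilon(a)\ge c\mu_0\min\{1,a/\Psi(\epsilon)\}^\kappa$, and $V_\epsilon(0)=0$.*

*(iii) For every $x\in(0,\mu_0]$ there is $a>0$ with $x\le V_\epsilon(a)\le C_0x$.*

**Proof of Lemma 2.** The contraction with ratio $\theta$ centred at an optimal target of (2) maps $R_\epsilon(a)$ into $R_\epsilon(\theta a)$. So (i) follows from (A.2). Since $R_\epsilon(\Psi(\epsilon))\supseteq z_o+\mathbb R^d_+$, we have $V_\epsilon(\Psi(\epsilon))\ge\mu_0$, and the inequality in (ii) follows.

The set $R_\epsilon(0)$ misses the interior of $K$, because from an interior point one can move further along $g$. It therefore lies in a half-space $H$ with $\mu(H)=0$. As $R_\epsilon(a)\subseteq H-ag$, we have $V_\epsilon(a)\to0$ as $a\to0$. For (iii), take the smallest $a$ of the form $2^{-j}\Psi(\epsilon)$, $j\ge0$, with $V_\epsilon(a)\ge x$, and apply (i) with $\theta=1/2$. $\square$

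Define $G_n(\epsilon)=\beta^*+\epsilon\sigma^*-\Psi_n(\epsilon)$. Since $\Psi(\epsilon)\ge\beta^*+\epsilon\sigma^*$, we have $G_n(\epsilon)\le\Delta_n(\epsilon)$.

**Lemma 3.** *Let $D=2\max_K|\mathbf 1^\top(z-z_o)|$. If $\epsilon\le\epsilon^*/2$ and $\Psi_n(0)\ge0$, then*
$$0\le\beta^*-\hat\beta_n^\epsilon\le\Delta_n+D\epsilon.\tag{A.3}$$
*If $0<\epsilon<\epsilon^*/2$ and (1) is feasible, then*
$$-\frac{G_n(\epsilon)}\epsilon\le\hat\sigma_n^\epsilon-\sigma^*\le B(\epsilon)+\frac{G_n(\epsilon)}\epsilon,\qquad \Delta_n(\epsilon)\le G_n(\epsilon)+\frac{\epsilon B(\epsilon)}2.\tag{A.4}$$
*Moreover, $B(\epsilon)\to0$ as $\epsilon\to0$.*

**Proof of Lemma 3.** Every solution of (1) is feasible in (2), so $\hat\beta_n^\epsilon\le\beta^*$. The form of the objective noted after (2) shows that, for $\epsilon\le\epsilon^*/2$, a nonnegative objective value implies $\beta\ge-\epsilon D$. Then $\mathbf 1^\top S=\mathbf 1^\top(z-z_o)-\beta\mathbf 1^\top g\le D$. As $\Psi_n(\epsilon)\ge\Psi_n(0)$, this proves (A.3).

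Next, $\hat\beta_n^\epsilon+\epsilon\hat\sigma_n^\epsilon=\beta^*+\epsilon\sigma^*-G_n(\epsilon)$. Combining this with $\hat\beta_n^\epsilon\le\beta^*$ and with $\hat\beta_n^\epsilon+2\epsilon\hat\sigma_n^\epsilon\le\Psi(2\epsilon)$ gives the two bounds on $\hat\sigma_n^\epsilon$. The last inequality in (A.4) follows from the convexity of $\Psi$.

Finally, $B(\epsilon)\le2(\sigma-\sigma^*)$, where $\sigma$ is the sum of slacks at an optimal solution of (2) with coefficient $2\epsilon$. By the argument for (A.3), the corresponding $\beta$ tends to $\beta^*$ as $\epsilon\to0$. All limit points of the targets thus lie in $F$, and $\limsup\sigma\le\sigma^*$. $\square$

**Proof of Theorem 1.** We may assume $\gamma<1/2$. Let $I=[(1-\gamma)a,(1+\gamma)a]$. Almost surely all observations are interior to $K$, so $\hat\beta_n<\beta^*$.

Call a set $J$ of indices *sufficient* if the DMUs in $J$ alone give the same $\hat\beta_n$ and $\hat\sigma_n$ as the whole sample. By Carathéodory's theorem, if (1) is feasible, there is a minimal sufficient set with $|J|\le d+1$. For each such $J$, let $E_J\subseteq K^n$ be the event that $\hat\sigma_n\in I$, $\hat\beta_n<\beta^*$ and $J$ is a minimal sufficient set. These events cover $\{\hat\sigma_n\in I\}$ up to a null set.

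Take a sample in $E_J$, and let $h$ be the contraction with centre $p$ and ratio $\theta<1$. Replace $Z_j$ by $h(Z_j)$ for $j\in J$, leaving the other DMUs unchanged. Solutions supported on $J$ correspond one-to-one, with the same $\lambda$, through
$$(\beta,S)\mapsto\big((1-\theta)\beta^*+\theta\beta,\ \theta S\big).\tag{A.5}$$

By duality for the original first stage, there is $w\ge\mathbf 0$ with $w^\top g=1$ and $w^\top(Z_j-z_o)\le\hat\beta_n$ for all $j$. Put $\beta'=(1-\theta)\beta^*+\theta\hat\beta_n>\hat\beta_n$. The moved DMUs satisfy $w^\top(h(Z_j)-z_o)\le\beta'$, and the others satisfy the corresponding inequality strictly. Multiplying the constraint of (1) by $w$ shows that the new first-stage value is $\beta'$, and that every new optimal solution is supported on $J$.

By (A.5), the new two-stage sum of slacks is $\theta\hat\sigma_n$. Moreover, if $J'$ is sufficient for the new sample, so is $J'\cap J$. By (A.5), the latter is sufficient for the old sample, so $J\subseteq J'$. Hence $J$ is the only minimal sufficient set for the new sample.

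The images of the events $E_J$ are therefore disjoint and lie in $\{\hat\sigma_n\in\theta I\}$. Changing variables in the $|J|$ moved observations and using Assumption 1, we obtain
$$P(\hat\sigma_n\in\theta I)\ge(c\theta^\kappa)^{d+1}P(\hat\sigma_n\in I).$$
This is also true for $\theta=1$. The intervals $(1-2\gamma)^iI$, $i\ge0$, are disjoint. Summing over them gives
$$P(\hat\sigma_n\in I)\le c^{-(d+1)}\big[1-(1-2\gamma)^{\kappa(d+1)}\big]\le2\kappa(d+1)c^{-(d+1)}\gamma.\qquad\square$$

**Proof of Theorem 2.** By Lemmas 1 and 2, $\Delta_n\to0$ in probability. Then (A.3) gives $\hat\beta_n^{\epsilon_n}\to\beta^*$. The compact sets $\{z\in K:z\ge p-ag\}$ decrease to $F$ as $a\downarrow0$. Hence the distance from $\hat\sigma_n^{\epsilon_n}$ to $[\sigma_{\min},\sigma^*]$ tends to zero in probability. This proves (i).

Lemmas 1 and 2(i) also show that $\Delta_n=o_P(\epsilon_n)$ is equivalent to $nV_0(\epsilon_n)\to\infty$.

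*Sufficiency in (ii).* Suppose that $nV_0(\epsilon_n)\to\infty$. Let $h$ be a contraction with fixed ratio $\theta$, centred at a point of $F$ with sum of slacks $\sigma^*$. By (A.2) and Lemma 1, $K_n$ meets $h(R_0(\epsilon_n))$ with probability tending to one. Every point of this set is a target with $\beta\ge\beta^*-\theta\epsilon_n$ and $\mathbf 1^\top S\ge(1-\theta)\sigma^*$. Therefore $G_n(\epsilon_n)\le\theta\epsilon_n(1+\sigma^*)$, and (A.4) gives $\hat\sigma_n^{\epsilon_n}\ge\sigma^*-\theta(1+\sigma^*)$. Since $\theta$ is arbitrary, the estimator is consistent.

*Statement (iii).* Pass to a subsequence on which $nV_0(\epsilon_n)$ is bounded. If $\epsilon_n=0$, this is the whole sequence. Fix $z'\in F$ and $\gamma>0$. Let $h$ have centre $z'$ and a ratio $\theta$ so small that $K'=h(K)$ lies within $\gamma/2$ of $z'$.

By Lemma 2, there are $\alpha_n\ge\epsilon_n$ and a constant $M$ such that, for large $n$,
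$$\frac{2(2d+3)}{c\theta^\kappa n}\le V_0(\alpha_n)\le\frac Mn .$$
Indeed, take the larger of $\epsilon_n$ and the value supplied by Lemma 2(iii). By Lemma 2(ii), $\alpha_n\to0$.

Choose a half-space $H\supseteq R_0(\alpha_n)$ with $\mu(H)\le2M/n$. Write $H=\{b\le\tau\}$, where $b$ is affine and $\min_Kb=0$. Since $\mu(H)>0$, we have $\tau>0$. Fix $\Lambda>1$ with $(1+D)\operatorname{diam}(K)/\Lambda\le\gamma/2$. The contraction with ratio $1/\Lambda$ centred at a minimizer of $b$ maps $\{b\le\Lambda\tau\}$ into $H$. By (A.1),
$$\mu\{b\le\Lambda\tau\}\le2M\Lambda^\kappa/(cn).$$

Let $A$ be the event that no observation falls in $\{b\le\Lambda\tau\}\setminus K'$. Then $\liminf P(A)\ge\exp(-2M\Lambda^\kappa/c)>0$. Conditionally on $A$, the observations are independent with a common distribution that dominates $\mu$ on $K'$. By (A.2), this distribution gives probability at least $2(2d+3)/n$ to every half-space containing $h(R_0(\alpha_n))$. By Lemma 1, with conditional probability at least $1/2$, the hull $K_n$ meets $h(R_0(\alpha_n))\subseteq R_0(\alpha_n)$. In that case $\Delta_n\le\alpha_n$.

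Suppose that both events occur, and let $\hat z=\sum_j\lambda_jZ_j$ be any optimal target. By (A.3), $\hat z\in R_0((1+D)\alpha_n)$. Consequently,
$$z'+(\hat z-z')/(1+D)\in R_0(\alpha_n)\subseteq H .$$
Since $b(z')\ge0$, it follows that $b(\hat z)\le(1+D)\tau$. Because $b\ge0$ on $K$, the DMUs with $b(Z_j)>\Lambda\tau$ have total weight at most $(1+D)/\Lambda$. All other observed DMUs lie in $K'$. Hence $|\hat z-z'|\le\gamma$, which proves (iii).

*Necessity in (ii).* Apply (iii) with a small $\gamma$ and a point $z'\in F$ whose sum of slacks is $\sigma_{\min}$. As $\hat\beta_n^{\epsilon_n}\to\beta^*$, the estimate is close to $\sigma_{\min}$ with probability bounded away from zero along the subsequence. $\square$

**Proof of Proposition 1.** Lemmas 1 and 2(ii) give $\Delta_n(\epsilon)=O_P(n^{-1/\kappa})$ for each fixed $\epsilon$. With Theorem 2, this proves (i).

The function $\Psi(\epsilon)-\beta^*-\epsilon\sigma^*$ is convex, nonnegative and zero at $0$. It therefore vanishes on $[0,\epsilon_o)$ and is positive beyond $\epsilon_o$. From $\hat\beta_n^\epsilon\le\beta^*$ we obtain
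$$\epsilon(\hat\sigma_n^\epsilon-\sigma^*)\ge\Psi(\epsilon)-\beta^*-\epsilon\sigma^*-\Delta_n(\epsilon).$$
This proves inconsistency for $\epsilon>\epsilon_o$. If $0<\epsilon<\epsilon'<\epsilon_o$, it gives $\hat\sigma_n^\epsilon\ge\sigma^*-\Delta_n(\epsilon)/\epsilon$. The inequality $\hat\beta_n^\epsilon+\epsilon'\hat\sigma_n^\epsilon\le\Psi(\epsilon')$ then gives $\hat\sigma_n^\epsilon\le\sigma^*+\Delta_n(\epsilon)/(\epsilon'-\epsilon)$. $\square$

**Proof of Corollary 1.** The last two inequalities, applied with $K_n$ in place of $K$, show that $\hat\sigma_n^\epsilon=\hat\sigma_n$ for $0<\epsilon<\hat\epsilon_o$. Thus, for every $\gamma>0$,
$$P(\tilde\epsilon_n<\hat\epsilon_o)\le P(|\hat\sigma_n^{\tilde\epsilon_n}-\sigma^*|>\gamma\sigma^*)+P(|\hat\sigma_n-\sigma^*|\le\gamma\sigma^*).$$
Apply Theorem 1, let $n\to\infty$, and then let $\gamma\to0$. $\square$

**Proof of Theorem 3.** Constants $C$ may change from line to line and depend only on $d,z_o,g,\nu,r,L$.

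*(i)* We have $B(\epsilon)=\max_{\alpha\ge0}\{2(\Phi(\alpha)-\sigma^*)-\alpha/\epsilon\}$. Let $0<\epsilon\le\bar\epsilon$. For $\alpha\ge1$, concavity gives $\Phi(\alpha)-\sigma^*\le L\alpha$, so the expression in braces is nonpositive. For $\alpha\le1$, by (C2), it can be positive only if $\alpha^{1-\nu}<2L\epsilon$. It follows that
$$B(\epsilon)\le2Lt_n\qquad\text{for }0<\epsilon\le\epsilon_n.\tag{A.6}$$

Now let $0<t\le1/L^2$ and $a=\epsilon t$. Let $Q_a$ be the set in (C3), with centre $z_a$. By (C1), the point $y=z_o-(z_a-z^*)/(L^2a)$ lies in $K$. So does $y'=z^*+L^2a(y-z^*)$. The segment $I=[z^*-2tS^*,z^*]$ lies in $K$ because $p\in K$. Hence $Q=(Q_a+y'+I)/3$ is a centrally symmetric subset of $K$, with centre
$$q=z_o+\Big(1-\frac{L^2a}3\Big)\beta^*g+\Big(1-\frac{L^2a+t}3\Big)S^* .$$
If $q\in K_n$, then $G_n(\epsilon)\le C\epsilon t$.

The volume of $Q$ is at least $3^{-d}\cdot2t|S^*|a^r/L$, and every half-space containing $q$ contains at least half of it. Lemma 1 with $R=\{q\}$ gives
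$$P\big(G_n(\epsilon)>C\epsilon t\big)\le2\exp(-n\epsilon^rt^{r+1}/C).\tag{A.7}$$
Since $n\epsilon_n^rt_n^{r+1}=\bar\epsilon^{\,r}$, statement (i) follows from (A.4), (A.6) and (A.7), with $t$ a large multiple of $t_n$.

*(ii)* We use the two-point method (Tsybakov 2009). Relabel the coordinates so that $w=\mathbf 1-e_1$ satisfies $w^\top g>0$, where $e_1$ is the first unit vector. Fix $\ell>0$ small enough to keep inputs and outputs positive in the sets below. Every point has a unique representation
$$z=z_o+\ell(xe_1+y+bg),\qquad y_1=0,\quad\mathbf 1^\top y=0 .$$
Put $u=1-|b|$ and $\xi=(r-1)/(d-2)$, with $0^0=1$. If $d=2$, omit $y$ and $\xi$. For $0<t\le1/2$, let $\chi_0(u)=u^\nu$ and $\chi_1(u)=\min\{u^\nu,2u^\nu-t\}$. Define
$$K^i=\{z:\ |b|\le1,\ |y|\le u^\xi,\ |x|\le1+\chi_i(u)\},\qquad i=0,1 .$$
These sets are convex, because $u$ is concave in $b$, and $u^\xi$ and $\chi_i$ are concave and nondecreasing in $u$. Equip them with uniform distributions.

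A feasible solution of (2) has $S=\ell(xe_1+y)+(\ell b-\beta)g\ge\mathbf 0$. Multiplying by $w$ gives $\beta\le\ell b$. So $\beta^*=\ell$ and $p\in K^i$. If $\beta=\ell-\alpha$, then $u\le\alpha/\ell$ and
$$\mathbf 1^\top S\le\ell(1+\chi_i(u))+\alpha\mathbf 1^\top g .$$
Hence $\sigma^*=\ell(1+\chi_i(0))$, attained at $S^*=\sigma^*e_1$. This value is $\ell$ for $K^0$ and $\ell(1-t)$ for $K^1$.

For large $L$, independent of $t$, condition (C1) is clear. Condition (C2) follows from $\chi_i(u)-\chi_i(0)\le2u^\nu$. Condition (C3) is verified by the set on which $x=1+\chi_i(0)$, $|y|\le a^\xi$ and $1-2a\le b\le1-a$.

We have $K^1\subset K^0$. The two sets differ only where $u<t^{1/\nu}$, and there by at most $2t$ in the length of the range of $x$. Their difference therefore has volume at most $Ct^{1+r/\nu}$. Take $t=t_0t_n$ with a small constant $t_0$. A sample from $K^0$ then lies entirely in $K^1$ with probability at least $1/2$, and conditionally it is a sample from $K^1$. The total variation distance between the two sampling distributions is thus at most $1/2$. Under one of them, any estimator has error at least $\ell t/2$ with probability at least $1/4$. $\square$

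**Proof of Theorem 4.** Let $n'=\lfloor n/k\rfloor$, and let $\Delta^-(\epsilon)=\Psi(\epsilon)-\Psi_n^-(\epsilon)$ be the largest block error. Put $x=1/(2C_0^2n')$, which is at most $\mu_0$ for large $n$. Fix $\epsilon\in\mathcal E_n$, and choose $a$ by Lemma 2(iii). By Lemma 2(i), $V_\epsilon(2a)\le1/(2n')$.

By Lemma 1, each block has error at most $2a$ with probability at most $1/2$. The blocks are independent, and $nx\ge k/(2C_0^2)$. Therefore,
$$P(\Delta^-(\epsilon)\le2a)\le2^{-k},\qquad P(\Delta_n(\epsilon)>a)\le2\cdot2^{-k/(2C_0^2(2d+3))}.$$
The grid has at most $\log_2n$ points, and $k/\log\log n\to\infty$. With probability tending to one, for every grid point, $\Delta_n(\epsilon)$ is thus finite and
$$\Psi_n(\epsilon)-\Psi_n^-(\epsilon)=\Delta^-(\epsilon)-\Delta_n(\epsilon)\ge\Delta_n(\epsilon).$$
The convergence is uniform over each class, where $c$ and $\mu_0$ are bounded below and $\kappa=d$. On this event, (A.4) and $G_n\le\Delta_n$ give
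$$|\hat\sigma_n^\epsilon-\sigma^*|\le\hat\sigma_n^\epsilon-\sigma^*+2\Delta_n(\epsilon)/\epsilon\le U_n(\epsilon)-\sigma^*\le B(\epsilon)+2\Delta^-(\epsilon)/\epsilon .$$
Minimizing $U_n(\epsilon)$ proves (4).

For each fixed $\epsilon=2^{-j}\epsilon^*$, Lemmas 1 and 2(ii) and a union bound over the blocks give $\Delta^-(\epsilon)\to0$ in probability. Since $B(\epsilon)\to0$ as $\epsilon\to0$, consistency follows.

For the rate, let $N=n/(k\log k)$ and $t=M_1N^{-\nu/(r+\nu)}$. For large $n$, the grid contains an $\epsilon$ between $\frac12\bar\epsilon N^{-(1-\nu)/(r+\nu)}$ and twice this number. By (A.6), with $N$ in place of $n$, we have $B(\epsilon)\le2LN^{-\nu/(r+\nu)}$. If the constant $M_1$ is large, the bound (A.7) for a single block is at most $2k^{-2}$. So, with probability at least $1-2/k$, the last inequality in (A.4) gives $\Delta^-(\epsilon)/\epsilon\le Ct+B(\epsilon)/2$. This proves the stated rate. $\square$

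**Proof of Theorem 5.** Write a target as $\rho z$, with $z\in K$ (or $z\in K_n$). We establish the facts used in the proof of Theorem 2.

Inputs and outputs on $K$ lie between positive constants. Hence feasible values of $\beta$ are bounded above, and $\rho+\mathbf 1^\top S\le C(1+|\beta|)$. For small $\epsilon$, a nonnegative objective value therefore forces $\beta\ge-1$, and so $\mathbf 1^\top S\le D$ for a constant $D$. It follows that the optimum is attained and (A.3) holds when $\Psi_n(0)\ge0$. The first inequality in (A.4) is unchanged. Moreover, all solutions with $\beta\ge0$ have $\rho$ in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$. Put $\Gamma=\rho_+/\rho_-$.

For $0\le a\le\beta^*$, redefine
$$R_0(a)=\{z:\ \rho z\ge p-ag\text{ for some }\rho\in[\rho_-,\rho_+]\}.$$
Using $1/\rho$ as the variable shows that this is a polyhedron. It meets $K_n$ if and only if $\Delta_n\le a$.

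Let $z'\in K$ with $\rho'z'=p+S'$, and let $z\in R_0(a)$ with $\rho z=p-ag+S$, where $S,S'\ge\mathbf 0$. For the contraction $h$ with centre $z'$ and ratio $\theta$,
$$\rho''h(z)=p-\theta'ag+(1-\theta')S'+\theta'S,\qquad \frac1{\rho''}=\frac{1-\theta}{\rho'}+\frac\theta\rho,\qquad\theta'=\frac{\theta\rho''}\rho .\tag{A.8}$$
Here $\rho''\in[\rho_-,\rho_+]$ and $\theta'\le\min\{1,\Gamma\theta\}$.

It follows that Lemma 2 holds for $\epsilon=0$ and $a\le\beta^*$, with $c\Gamma^{-\kappa}$ in place of $c$ and $\mu_0=V_0(\beta^*)$. Indeed, $\mu_0>0$ by Assumption 2. Also, $V_0(a)\to0$ as $a\to0$, because $R_0(0)$ misses the interior of $K$ and $R_0(a)$ lies within distance $a|g|/\rho_-$ of it.

Statement (i) now follows by the same compactness argument as before. By (A.8), the sufficiency argument applies with $\Gamma\theta$ in place of $\theta$ in the bounds on $\beta$ and $\mathbf 1^\top S$.

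For necessity, let $\rho'z'\in F$, with $z'\in K$, have sum of slacks $\sigma_{\min}$. Repeat the proof of Theorem 2(iii), with weights normalized to sum to one and with $\Gamma(1+D)$ in place of $1+D$ in the final contraction and in the choice of $\Lambda$. Along a subsequence, with probability bounded away from zero, every optimal target $\hat\rho\hat z$ then has $|\hat z-z'|\le\gamma$.

Finally, $\rho'$ is the only scalar with $\rho'z'\ge p$. If there were two, an intermediate value would make all components of this inequality strict, contradicting the maximality of $\beta^*$. By compactness, if $\hat z$ is close to $z'$ and $\hat\beta_n^{\epsilon_n}$ is close to $\beta^*$, then $\hat\rho$ is close to $\rho'$. The estimated sum of slacks is then close to $\sigma_{\min}$, so the estimator is inconsistent. $\square$

## References

Ali, A.I., Seiford, L.M. (1993a). The mathematical programming approach to efficiency analysis. In H.O. Fried, C.A.K. Lovell, S.S. Schmidt (Eds.), *The measurement of productive efficiency: Techniques and applications* (pp. 120–159). New York: Oxford University Press.

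Ali, A.I., Seiford, L.M. (1993b). Computational accuracy and infinitesimals in data envelopment analysis. *Information Systems and Operational Research*, 31, 290–297.

Banker, R.D. (1993). Maximum likelihood, consistency and data envelopment analysis: A statistical foundation. *Management Science*, 39(10), 1265–1273.

Banker, R.D., Charnes, A., Cooper, W.W. (1984). Some models for estimating technical and scale inefficiencies in data envelopment analysis. *Management Science*, 30(9), 1078–1092.

Bárány, I., Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35(2), 274–291.

Charnes, A., Cooper, W.W., Rhodes, E. (1978). Measuring the efficiency of decision making units. *European Journal of Operational Research*, 2(6), 429–444.

Friedlander, M.P., Tseng, P. (2007). Exact regularization of convex programs. *SIAM Journal on Optimization*, 18(4), 1326–1350.

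Gärtner, B., Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25(4), 569–590.

Hayakawa, S., Lyons, T., Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185, 705–746.

Kneip, A., Park, B.U., Simar, L. (1998). A note on the convergence of nonparametric DEA estimators for production efficiency scores. *Econometric Theory*, 14(6), 783–793.

Kneip, A., Simar, L., Wilson, P.W. (2008). Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models. *Econometric Theory*, 24(6), 1663–1697.

Lepskii, O.V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3), 454–466.

Liao, Z., Dai, S., Lim, E., Kuosmanen, T. (2024). Overfitting reduction in convex regression. arXiv:2404.09528.

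Mehrabian, S., Jahanshahloo, G.R., Alirezaee, M.R., Amin, G.R. (2000). An assurance interval for the non-Archimedean epsilon in DEA models. *Operations Research*, 48(2), 344–347.

Park, B.U., Jeong, S.-O., Simar, L. (2010). Asymptotic distribution of conical-hull estimators of directional edges. *Annals of Statistics*, 38(3), 1320–1340.

Podinovski, V.V., Bouzdine-Chameeva, T. (2017). Solving DEA models in a single optimization stage: Can the non-Archimedean infinitesimal be replaced by a small finite epsilon? *European Journal of Operational Research*, 257(2), 412–419.

Scheel, H., Scholtes, S. (2003). Continuity of DEA efficiency measures. *Operations Research*, 51(1), 149–159.

Tikhonov, A.N., Arsenin, V.Y. (1977). *Solutions of ill-posed problems*. Washington, DC: Winston.

Tsybakov, A.B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Woodroofe, M., Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica*, 3(2), 501–515.
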